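# On the dependence of Whittle's index policy on the number of projects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Effort is to be allocated, in continuous time, to $m=\alpha n$ of $n$ identical restless projects so as to maximize the time-average reward. Whittle's index policy is usually expected to improve as $n$ grows. We ask whether enlarging the population, with effort increased in proportion, can make it worse, and show that this can remove almost all of the reward. Given $\varepsilon>0$, we take $\alpha$ suitably small and construct irreducible, indexable projects with four states, in only one of which the action affects the transitions. In the first example the fluid approximation has a globally attracting equilibrium. The policy earns at least a fraction $1-\varepsilon$ of Whittle's upper bound for every integer $m\ge 4/\varepsilon$ except one prescribed value, at which it earns at most a fraction $\varepsilon$. In the second it earns at least a fraction $1-\varepsilon$ for all $m$ from $4/\varepsilon$ up to a prescribed bound, but at most a fraction $\varepsilon$ for all sufficiently large $m$. The latter behaviour is impossible with fewer than four states. With six states, and rewards in $[0,1]$ earned only when active, one project serves for all $\alpha\le1-\varepsilon$: asymptotically the optimal reward per project is at least $(1-\varepsilon)\alpha$, and that of the index policy is at most $\varepsilon$.

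FLUID APPROXIMATIONS; METASTABILITY; RELAXATION OSCILLATIONS; RESTLESS BANDITS; WHITTLE INDEX

## 1. Restless bandits in large populations

In the restless bandit problem of Whittle (1988) there are $n$ projects, of which exactly $m=\alpha n$ must be active at each moment. We take the projects to be identical, each a continuous-time Markov process on a finite set of states. A project in state $i$ earns reward at rate $g(i,1)$ when active and $g(i,2)$ when passive, and its transition rates may also depend on the action. A state in which they do is called *controlled*. We write $r(\alpha)$ for the greatest average reward obtainable from one project that is active for a proportion $\alpha$ of the time. This is a concave function of $\alpha$.

Suppose that a single project is charged $\nu$ per unit of active time, which is equivalent to subsidizing passivity. The project is *indexable* if each state $i$ has an index $\nu(i)$ such that the passive action is optimal in $i$ exactly when $\nu\ge\nu(i)$. The *index policy* gives the effort to the projects whose current indices are highest. Its average reward and the optimal average reward satisfy $R^{(n)}_{\rm ind}(\alpha)\le R^{(n)}_{\rm opt}(\alpha)\le nr(\alpha)$. We study the efficiency

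$$\rho_n=R^{(n)}_{\rm ind}(\alpha)/nr(\alpha).$$

This ratio is meaningful only if the origin of the rewards is fixed, and so we work in the following class.

**Definition.** *A project is regular if it is irreducible under every stationary policy, it is indexable with distinct indices, its passive rewards are* 0 *and its active rewards lie in* $[0,1]$.

*Remark.* When $\alpha n$ is not an integer, the marginal project receives the fractional part of the effort, and its rates and reward are interpolated. Our statements about particular values of $n$ concern integer $m$ only.

Whittle conjectured that $\rho_n\to1$. Weber and Weiss (1990) proved that $R^{(n)}_{\rm opt}(\alpha)/n\to r(\alpha)$, and that the conjecture holds when the fluid approximation to the index policy has a globally attracting equilibrium. They also gave a counterexample with four states, one of them controlled. In an addendum (1991) they showed that there is none with three states. No counterexample that they found lost more than 0.002% of the reward, and they left open whether larger losses are possible. Verloop (2016) extended the sufficient condition to other priority rules. Gast, Gaujal and Yan (2023) showed that, under global attraction and a non-singularity condition, the convergence is exponentially fast.

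Behind this work lies the idea that a larger population is easier to manage, since its fluctuations are relatively smaller. For the optimal policy there is an exact statement of this kind. Two systems can always be merged and then run as before, so $R^{(n+n')}_{\rm opt}\ge R^{(n)}_{\rm opt}+R^{(n')}_{\rm opt}$. We ask whether anything similar is true of the index policy. If it performs well with $n$ projects, how badly can it perform with more? We have not seen this question considered, although a favourable answer is assumed whenever experiments at a few population sizes are used to recommend the policy.

Large losses are known in neighbouring models. Guha, Munagala and Shi (2010) give an example with two non-identical machines and non-preemptive repairs. Ghosh et al. (2023) give indexable examples with discounted reward, whose loss becomes arbitrarily large as the discount factor tends to 1. These have an absorbing state, and the loss in their irreducible variant is also measured over a discounted or finite horizon. For average reward, Gast, Gaujal and Yan found suboptimal cycles numerically in discrete time. Hong et al. (2023) simulate an eight-state discrete-time example in which a different priority rule, based on Lagrangian indices, earns almost nothing. We know of no earlier proof that Whittle's policy can lose nearly all of the average reward, as $n\to\infty$, with identical, irreducible, indexable projects.

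Section 2 introduces a family of regular projects. In Section 3 we show that, for small $\alpha$, the efficiency can be close to 0 at one prescribed population size and close to 1 at every other size for which $m$ is moderately large. This happens with four states, and while the sufficient condition of Weber and Weiss holds. In Section 4, again with four states and small $\alpha$, the efficiency stays close to 1 over an arbitrarily long range of sizes and is close to 0 for all large $n$. This settles the question about the size of the loss, within the class of projects in which the original counterexample was found. Section 5 shows that with six states an almost total asymptotic loss does not need $\alpha$ to be small.

## 2. A family of indexable projects

Let $0<\eta<b<1$ and $M>0$, and put $\lambda=bM$, $\mu=(1-b)M$ and $\theta=\lambda/\mu$. We always suppose that $b\mu\ge1$, and shall often use $1/\lambda+1/\mu=1/b\mu$. Let $\hat\mu\ge\mu$ and $0\le\kappa\le\eta/2$. The *four-state project* has the following data. All passive rewards are 0.

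| State | Transitions when active | Transitions when passive | Active reward |
|---|---|---|---|
| 1 | to 2 at rate $\eta$ | the same | $0$ |
| 2 | to 3 at rate $\lambda$ | the same | $\delta/2$ |
| 3 | to 2 at rate $\mu-\kappa$, to 4 at rate $\kappa$ | to 4 at rate $\hat\mu$ | $\eta/b$ |
| 4 | to 1 at rate $1$ | the same | $1$ |

We call the projects in states 2 and 3 the *stock*. A project joins the stock slowly, and once there it makes frequent brief requests for effort by visiting state 3. If a request is refused, the project moves to state 4, where it has top priority and so causes further refusals. The whole stock may therefore enter state 4 in one burst, and only $m$ of those projects can then earn reward at once.

The *six-state project* has two further states, $2^*$ and $3^*$. Under either action there is a transition $2\to2^*$ at rate $\omega>0$. The transitions between $2^*$ and $3^*$, and from $3^*$ to 4, copy those of states 2 and 3. The active rewards are $g(2^*,1)=\delta$ and $g(3^*,1)=g^*$, where $\eta/b<g^*<1$. States 1, 2 and $2^*$ are called *low*.

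**Lemma 1.** *If $\kappa>0$ and $\delta>0$ is sufficiently small, then both projects are regular. State* 4 *has the greatest index, followed by $3^*$ (if present), then* 3, *and then the low states.*

*Proof.* Irreducibility is clear, and the index of an uncontrolled state is its active reward. Let $\gamma$ and $f$ be the optimal gain and relative values at charge $\nu$, with $f(4)=0$. They are continuous and piecewise linear in $(\nu,\delta)$. Let $(i,i')$ be $(3,2)$ or $(3^*,2^*)$. By the optimality equation, the passive action is optimal in $i$ if and only if

$$\phi_i(\nu)=\frac{g(i,1)-\nu-\gamma}{\mu}+\Big(1-\frac\kappa\mu\Big)f(i')+\frac{\gamma}{\hat\mu}\le0 .$$

We first show that $\phi_i$ is strictly decreasing for $\nu>\delta$, where the low states are passive. Consider an interval on which one policy is optimal, and let $A$ be its proportion of active time. In a passage from $i'$ to 4, let $v_1$ and $v_2$ be the expected numbers of active and passive visits to $\{3,3^*\}$. Then $v_2\le1$. The expected active time and total time of the passage are

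$$t_a=v_1/\mu,\qquad t=v_1/b\mu+v_2(1/\lambda+1/\hat\mu).$$

Thus $t_a\le bt$. The passage from 4 to 2 has expected length $1+1/\eta$ and expected active time at most 1. Since $\eta<b$, it follows that $A<b$. Now $d\gamma/d\nu=-A$ and $df(i')/d\nu=At-t_a\le A(1/\lambda+1/\hat\mu)$. Hence

$$d\phi_i/d\nu\le (A-1)/\mu+A/\lambda=(A/b-1)/\mu<0 .$$

At $\nu=1$ we have $\gamma=0$ and $f=0$, so $\phi_i(1)<0$. Next take $\nu=\delta=0$. The policy that is always active earns at least $\eta(1-\kappa)$, by (4) below, and stars only add to its reward. So $\gamma\ge\eta(1-\kappa)$. The equations for states 4 and 1 give $f(2)=\gamma(1+1/\eta)-1$. After this substitution $\phi_3(0)$ is an increasing function of $\gamma$, and it is positive at $\gamma=\eta(1-\kappa)$ because $\kappa\le\eta/2$. By continuity, $\phi_3>0$ on $[0,\delta]$ if $\delta$ is small.

A project started in $2^*$ can imitate one started in 2 and earn at least as much. So $f(2^*)\ge f(2)$, and $\phi_{3^*}>\phi_3$ for all $\nu$. Finally, it is optimal to be always active at $\nu=0$. Lowering $\nu$ raises $\gamma$ by the same amount and leaves $f$ unchanged, so $\phi_i>0$ for $\nu<0$. Thus each $\phi_i$ changes sign just once, and $\delta<\nu(3)<\nu(3^*)<1$. This proves the lemma.

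The parameter $\delta$ serves only to separate the indices of the low states. Their order does not affect the transitions, and $\delta$ adds at most $\delta$ to the reward per project of any policy. We therefore calculate with $\delta=0$. Our bounds will hold with a margin independent of $n$, and so remain true for small $\delta>0$.

It is also convenient to apply the same priority rule to the four-state project with $\kappa=0$. The configuration with every project in state 2 can be reached from any other. So for each $n$ the equilibrium distribution is unique, and it is continuous in $\kappa$ at $\kappa=0$.

For the four-state project, let $W$ be the size of the stock, let $Y$ and $H$ be the numbers of projects in states 3 and 4, and put $T=W+H$. Unless a starting point is specified, $P$ and $E$ refer to equilibrium under the index policy.

**Lemma 2.** *For the four-state project with $\alpha\ge\eta$,*

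$$\eta(1-2\eta)\le r(\alpha)\le\eta,\tag{1}$$

$$\rho_n\ge1-2\eta-E(H-m)^+/\eta n,\tag{2}$$

$$(1-2\eta)\rho_n\le\min\{EW/n,\ \alpha/b\}+E\min(H,m)/\eta n.\tag{3}$$

*Proof.* Consider any stationary policy, for one project or for $n$. Let $z_i$ be the mean proportion of projects in state $i$. Write $z_3=a+p$, where $a$ is the active part, and let $p'$ be the passive part of $z_4$. Balance of flows gives

$$\lambda z_2=\mu a+\hat\mu p,\qquad \kappa a+\hat\mu p=z_4=\eta z_1\le\eta .$$

Hence $z_2+z_3=a/b+p(1+\hat\mu/\lambda)$, and the last term is at most $\eta/b\mu\le\eta$. The reward per project is

$$\eta a/b+z_4-p'=\eta\{1-z_4-p(1+\hat\mu/\lambda)\}-p',\tag{4}$$

which lies between $\eta(1-2\eta)-p'$ and $\eta-p'$. A single project that is active only in state 4 is active for a proportion at most $\eta$ of the time. By randomizing in the other states we can raise this proportion to $\alpha$ while keeping $p'=0$. This proves (1). Under the index policy $np'=E(H-m)^+$, which gives (2). For (3), use the left side of (4), with $a/b\le z_2+z_3$ and $a\le\alpha$.

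The next lemma shows that the bursts are harmless when $n$ is fixed and $M$ is large. Chance then starts a burst almost as soon as one is possible, before a large stock has built up.

**Lemma 3.** *Suppose that $\kappa=0$, $b\le\frac12$, $\eta\le\alpha/2$ and $m$ is a positive integer. Then there is a constant $C_n$, depending only on $n$, such that the four-state project has*

$$\rho_n\ge1-2\eta-\frac2{m+1}-\frac{C_n\eta}{Mb^{m+1}}.$$

*Proof.* Let $D$ be the event $\{T>m,\ W>0\}$. Call a configuration *overloaded* if some project in state 3 is passive. Transitions $3\to4$ have equilibrium rate at most $\eta n$, so an overloaded configuration has probability at most $\eta n/\hat\mu\le2\eta n/M$.

From any other configuration $\xi$ in $D$, at most $m+1$ transitions $2\to3$ lead to an overloaded one. A configuration that is not overloaded is left at rate at most $nM$. By the balance equations, each such configuration on this path has at least $b/n$ times the probability of its predecessor. The overloaded configuration at the end is therefore entered at rate at least $\lambda(b/n)^mP(\xi)$. It is left by a transition $3\to4$ with probability at least $1/(2n+1)$. So $Mb^{m+1}P(\xi)\le(2n+1)n^{m+1}\eta$. Summing over $D$ gives

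$$P(D)\le C_n'\,\eta/Mb^{m+1},\tag{5}$$

where $C_n'$ depends only on $n$.

Balance between consecutive values of $T$ gives $E[H;T=i+1]=\eta(n-i)P(T=i)$. Put $G=\sum_{i\ge m}(i+1-m)P(T=i)$. Since $(H-m)^+\le H(T-m)^+/(m+1)$, we have

$$E(H-m)^+\le\eta nG/(m+1).$$

The same balance equation, with $\eta n\le m/2$, shows that $P(T=i+1)\le\frac12P(T=i)+P(D)$ for $i\ge m$. Thus

$$G=P(T\ge m)+\sum_{i=m}^{n-1}(i+1-m)P(T=i+1)\le1+\tfrac12G+n^2P(D).$$

So $G\le2+2n^2P(D)$, and the lemma follows from (2) and (5).

## 3. Failure at a single population size

**Theorem 1.** *Let $K\ge100$ and $m^*\ge2$ be integers, and let $\alpha=K^{-2}$. There is a regular project with four states, one of them controlled, whose fluid approximation has a globally attracting equilibrium, and such that for $n=K^2m$, $m=1,2,\dots,$*

$$\rho_n\ge1-\alpha-\frac2m\quad\text{if }m\ne m^*,\qquad\qquad\rho_n\le\frac{5\log K}{K}\quad\text{if }m=m^*.$$

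The loss at $m^*$ is not due to slack in the bound $nr(\alpha)$. Split the system into two groups, with $m_1$ and $m^*-m_1$ units of effort and proportional numbers of projects, and run the index policy in each. By the theorem this earns at least $(1-\alpha-4/m^*)nr(\alpha)$. For large $K$ and $m^*$, merging the two groups destroys almost all of their reward.

In the proof we tune the rate at which chance starts a burst. For $m<m^*$ bursts start early, and for $m>m^*$ they almost never start. For $m=m^*$ they start when the stock is about $Km$. The idea that noise can trigger a slowly loaded system at a reproducible level is known as self-induced stochastic resonance (Muratov, Vanden-Eijnden and E (2005)).

*Proof.* Use the four-state project with

$$\eta=b/2,\qquad M=\chi b^{-m^*},\qquad\hat\mu=M/b,$$

where $\chi>0$ depends only on $K$ and $m^*$ and is chosen below. We let $b\to0$, so that $\lambda$ and $b\mu$ tend to infinity. The count $Y$ increases at rate at most $\lambda(n-Y)$ and decreases at rate at least $\mu Y$. Hence

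$$P(Y=y)\le\binom ny\theta^y.\tag{6}$$

*The case $m<m^*$.* Take $\kappa=0$. Since $\eta/Mb^{m+1}=b^{m^*-m}/2\chi\to0$, Lemma 3 gives $\rho_n\ge1-2/(m+1)-o(1)$.

*The case $m=m^*$.* Again take $\kappa=0$. Write $P(i,y,h)$ for the probability that $(W,Y,H)=(i,y,h)$, and let $p_i=P(i,0,0)$. By (6) and $EH\le\eta n$, we have $\sum p_i\to1$.

For $1\le y\le m$, the configuration $(i,y,0)$ is left at rate $\mu y(1+o(1))$. Its inflow from $(i,y-1,0)$ is $\lambda(i-y+1)P(i,y-1,0)$. By (6), all its other inflows total $O(\mu\theta^{y+1}+\theta^y)$. So by induction on $y$,

$$P(i,m,0)=\theta^m\Big\{\binom imp_i+o(1)\Big\}.$$

Now $\lambda\theta^m=2\chi\eta(1+o(1))$. The inflow to $(i,m+1,0)$ is $\lambda(i-m)P(i,m,0)+O(\mu\theta^{m+2}+\theta^{m+1})$, and with probability $1-o(1)$ this configuration is left by a transition $3\to4$. Excursions of $H$ from 0 therefore start from it at rate

$$\eta\{\psi_ip_i+o(1)\},\qquad\text{where }\ \psi_i=2\chi(m+1)\binom i{m+1}.$$

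All other excursions start from configurations with $Y\ge m+2$. By balance between consecutive values of $Y$, their total rate is at most $\lambda nP(Y\ge m+1)=o(\eta)$.

Consider an excursion that starts from $(i,m+1,0)$. Transitions $2\to3$ and $3\to4$ preserve the inequality $Y+H>m$. While it holds and $W\ge1$, the next transition is of one of these two kinds with probability $1-o(1)$, and comes after a mean time $o(1)$. Indeed, if $Y\ge1$ then a project in state 3 is passive and $\hat\mu/M\to\infty$, while if $Y=0$ the competing rates are bounded and $\lambda\to\infty$. So with probability $1-o(1)$ the process moves directly to $(0,0,i)$. Since $\eta\to0$, with probability $1-o(1)$ the count $H$ then falls to 0 before any project joins the stock.

While this pattern is being followed, the expected integral of $\min(H,m)$ is at most

$$\sum_{l=1}^n\min(l,m)/l+o(1)\le m(1+2\log K)+o(1).$$

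Departures from the pattern add only $o(1)$. For $T$ has drift at most $\eta n-H\le-H/2$ while $H\ge1$, so from any configuration the expected integral of $H$ until $H=0$ is at most $2n$. We conclude that

$$E\min(H,m)\le\eta m(1+2\log K)\Big\{\sum\psi_ip_i+o(1)\Big\},\qquad\sum i\psi_ip_i\le n+o(1).$$

The second inequality holds because projects enter state 4 at rate at most $\eta n$.

Choose $\chi$ so that $\psi_{Km}=K$. As $\psi_i$ is non-decreasing, splitting the sums at $i=Km=n/K$ gives

$$\sum\psi_ip_i\le2K+o(1),\qquad EW=\sum ip_i+o(1)\le2n/K+o(1).$$

By (3), $\rho_n\le(4+4\log K)/K+o(1)$. For small $b$ this is less than $5K^{-1}\log K$.

*The case $m>m^*$.* Here we need an estimate that is uniform in $m$, and we allow any $\kappa\le b^3$. Put $j=\lfloor bn\rfloor$ and $u(H)=\min\{1,(H-j)^+/(j+1)\}$. For small $b$ we have $2j\le m/4$, so that $(H-m)^+\le Hu(H)$. Let $\Psi$ be the equilibrium rate of transitions $3\to4$ from configurations with $H\le2j$. The mean drift of $Tu(H)$ is zero, and hence

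$$0\le E[(\eta n-H)u(H)]+n\Psi/(j+1).$$

If $u(H)>0$ then $H>2\eta n$. It follows that $E(H-m)^+\le2n\Psi/(j+1)$.

Active projects contribute at most $\kappa n$ to $\Psi$. Passive ones contribute only when $Y\ge m+1-2j$. By balance and (6), their contribution is at most $\lambda nP(Y\ge m-2j)\le\lambda n2^n\theta^{m-2j}$. Using $n/(j+1)\le\min(n,1/b)$ and $\theta\le2b$, we obtain

$$E(H-m)^+/\eta n\le4\kappa/b^2+4\chi\,8^n\,b^{m-2j-m^*}.$$

For small $b$ the last exponent is at least $(m-m^*)/2$. This is clear if $j=0$, and if $j\ge1$ then $m\ge\alpha/b\ge2m^*$ and $2j\le m/4$. The right side is therefore at most

$$4b+4\chi\,8^{K^2m^*}\big(8^{K^2}\sqrt b\,\big)^{m-m^*},$$

which tends to 0 uniformly in $m>m^*$. By (2), $\rho_n\ge1-\alpha/2$ for all such $m$ once $b$ is small.

Fix such a $b$, with $b\le\alpha/4$, for which the first two cases also give the required inequalities strictly. Then choose $\kappa\in(0,b^3]$ so small that these finitely many inequalities persist. By Lemma 1 the project is regular for small $\delta>0$.

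It remains to consider the fluid approximation, in which $z_i(t)$ is the proportion of projects in state $i$. Since $\dot z_3\le\lambda(1-z_3)-\mu z_3$, eventually $z_3\le\alpha/2$. Since $\dot z_1\ge z_4-\eta$, there are arbitrarily late times at which $z_4\le\alpha/2$. When both inequalities hold, no project in state 3 is passive and $\dot z_4=\kappa z_3-z_4$, so they continue to hold. From then on $z$ obeys the forward equation of the irreducible chain in which state 3 is active, and converges to its equilibrium. This completes the proof of Theorem 1.

## 4. Failure in all large populations

**Theorem 2.** *Let $K\ge100$ and $N$ be integers, and let $\alpha=K^{-2}$. There is a regular project with four states, one of them controlled, such that*

$$\rho_n\ge1-\alpha-\frac2m\quad\text{whenever }n=K^2m\le N,\ m=1,2,\dots,\qquad\text{but}\qquad\limsup_{n\to\infty}\rho_n\le\frac{32\log K}{K}.$$

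We first study the fluid approximation, in enough generality to serve also for Section 5. Throughout this section $\hat\mu=\mu$, and $\alpha$, $b$ and $\eta$ are fixed numbers satisfying

$$\alpha<b,\qquad\eta\le\alpha/2,\qquad L:=\frac{\alpha}{10b\eta}\ge10,\qquad1000Le^{-L}\le d:=1-\frac\alpha b.\tag{7}$$

Lemmas 4–6 hold for all sufficiently large $M$, and $o(1)$ refers to $M\to\infty$. The proofs show that, for given $b$ and $\eta$, one threshold for $M$ serves for any compact set of values of $\alpha$ satisfying (7).

Put $w=z_2+z_3$, $h=z_4$, $s=z_3+z_4$ and $x=1-z_1$. With $\kappa=0$ the fluid approximation is

$$\dot x=\eta z_1-h,\qquad\dot z_3=\lambda z_2-\mu z_3,\qquad\dot h=\mu(z_3-a)-h,\qquad a=\min\{z_3,(\alpha-h)^+\}.\tag{8}$$

In the region $h\le\alpha$ this can be written $(\dot x,\dot s,\dot h)=F+\mu(\alpha-s)^+(0,1,1)$, where

$$F=\big(\eta(1-x)-h,\ \ \lambda(x-s)-\mu(\alpha-h)-h,\ \ \mu(s-\alpha)-h\big).$$

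The linear part of $F$ has characteristic polynomial

$$(\sigma+\eta)\{(\sigma+\lambda)(\sigma+1)-\mu(\mu-1)\}+\lambda\mu .$$

Divided by $\mu^2$, this tends to $\theta-\eta-\sigma$, uniformly on bounded sets. So there is a root $\sigma=\theta-\eta+o(1)>b/2$. The polynomial is positive at 0 and negative at $\theta$, so of the other two roots one is negative and one exceeds $\theta$. A left eigenvector for $\sigma$ is $(1,\beta,\beta')$, where

$$\beta=(\sigma+\eta)/\lambda,\qquad\beta'=\beta(\sigma+\lambda)/\mu$$

are positive and $o(1)$. The unique zero $\pi=(x_0,s_0,h_0)$ of $F$ has

$$h_0=\eta(1-x_0),\qquad s_0=\alpha+h_0/\mu,\qquad x_0\to\frac{\theta\alpha/b-\eta}{\theta-\eta}\in(\alpha,1).$$

It corresponds to a strictly positive probability vector, also denoted $\pi$, and $h_0<\alpha$. Define

$$\zeta=(x-x_0)+\beta(s-s_0)+\beta'(h-h_0).$$

Then $\sigma\zeta=F_1+\beta F_2+\beta'F_3$, and this has two consequences:

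$$\dot\zeta\ge\sigma\zeta\quad\text{whenever }h\le\alpha,\tag{9}$$

$$\sigma\zeta\ge\eta z_1-(1+\beta')h\quad\text{whenever }s=\alpha\text{ and }\dot s\ge0.\tag{10}$$

Let $\Gamma$ and $\Gamma^\circ$ be the sets of probability vectors with $x\le0.9\alpha$ and $x<0.9\alpha$ respectively. We begin by showing that every burst almost empties the stock.

**Lemma 4.** *Suppose a solution of* (8) *has $h(t_0)\le\alpha<h(t_1)$, where $t_0<t_1$. Then there is a time $t_2\in(t_1,\,t_1+\log(6/\alpha)]$ such that $w(t_2)\le\alpha/b\mu$ and $z(t_2+1)\in\Gamma^\circ$.*

*Proof.* Let $(t',t_2)$ be the maximal interval containing $t_1$ on which $h>\alpha$. On it $a=0$. Put $c_3=\mu/(\mu-1)$ and $c_2=c_3\lambda/(\lambda-1)$, so that $1\le c_3\le c_2\le3/2$. The function $U=c_2z_2+c_3z_3+h$ satisfies $\dot U=c_2\eta z_1-U$. Hence $h(t_1+t)\le\frac34\alpha+\frac32e^{-t}$ within the interval, which gives the bound on $t_2$.

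At both ends of the interval $h=\alpha$, and $\dot h(t')\ge0\ge\dot h(t_2)$. So $\mu z_3(t')\ge\alpha\ge\mu z_3(t_2)$. Suppose that $\lambda z_2(t_2)>\alpha$. Since $\dot z_2=\eta z_1-\lambda z_2$ is negative when $\lambda z_2\ge\alpha$, we would have $\lambda z_2>\alpha$ throughout the interval. Then $\dot z_3>\alpha-\mu z_3$, which forces $\mu z_3(t_2)>\alpha$, a contradiction. Thus $w(t_2)\le\alpha/\lambda+\alpha/\mu=\alpha/b\mu$.

Finally, $\dot h\ge-h$ at all times, so

$$x(t_2+1)\le\alpha+\alpha/b\mu+\eta-\alpha(1-e^{-1})\le\alpha\{\tfrac12+e^{-1}+o(1)\}<0.9\alpha .$$

This proves the lemma.

**Lemma 5.** (i) *Every solution of* (8) *that starts with $h\le\alpha$ and $\zeta>0$ enters $\Gamma^\circ$. Every solution either enters $\Gamma^\circ$ or converges to $\pi$.*

(ii) *For every solution that starts in $\Gamma$ there is a time $\tau\ge L$ such that*

$$z(\tau)\in\Gamma^\circ,\qquad w(\tau-1)\le\alpha/b\mu,\qquad\int_0^\tau\min(h,\alpha)\,dt<\alpha\{3+\log(6/\alpha)\}.$$

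*Proof.* (i) Consider a solution that never enters $\Gamma^\circ$. Since $\dot x\le\eta-h$, there is a first time at which $h\le\alpha$. By Lemma 4, $h\le\alpha$ from then on, and we restrict attention to these times. As $\zeta$ is bounded, (9) implies that $\zeta\le0$. This proves the first assertion. It also shows that $x\le x_0+\beta+\beta'$, so that $z_1$ is bounded away from 0.

While $s<\alpha$ we have $\dot h=-h$. This cannot continue for ever, since $z_1$ would then tend to 0. Suppose that $s<\alpha$ on an interval $(t',t'')$ and $s=\alpha$ at both ends. The derivative $v=\dot s$ has $v(t')\le0\le v(t'')$, and in between

$$\dot v=-Mv+\lambda\eta z_1-(M-1)h .$$

So $(M-1)h\le\lambda\eta z_1$ at some time in the interval. This inequality persists until $t''$, because $\dot h=-h$ and $\dot z_1\ge-\eta z_1$. Then (10) gives $\sigma\zeta(t'')\ge\eta z_1\{1-b-o(1)\}>0$, a contradiction. Hence eventually $s\ge\alpha$ at all times, and the solution follows the affine field $F$. It is bounded and the eigenvalues are real and non-zero, so it converges to $\pi$.

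(ii) Let $t_1$ be the first time at which $s=\alpha$. Until then

$$h(t)=h(0)e^{-t},\qquad\dot w=\eta z_1,\qquad\dot z_3=M(bw-z_3).$$

Since $w$ is non-decreasing, $z_3(t)\le\max\{z_3(0),bw(t)\}\le w(0)+b\eta t$. Thus $s(t)\le0.9\alpha+b\eta t$, and $t_1\ge L$. The same equations give $bw-z_3\le e^{-Mt}+\eta/M$. So for $L\le t\le t_1$ we have $w\le\alpha/b+o(1)$ and

$$z_1\ge d-e^{-L}-o(1)\ge d/2 .$$

In particular $t_1$ is finite, since $\dot w\ge\eta d/2$ at these times.

Put $q=\eta z_1(t_1)\ge\eta d/2$. By (10) and (7),

$$\sigma\zeta(t_1)\ge q-2\alpha e^{-L}\ge q(1-40bLe^{-L}/d)\ge q(1-b/25).$$

Suppose that $h\le\alpha$ throughout $[t_1,t_1+1]$. By (9), $\zeta$ increases over this interval by at least

$$\sigma\zeta(t_1)(1+\sigma/2)\ge q(1-b/25)(1+b/4)\ge q(1+b/5).$$

But $\dot z_1\ge-\eta z_1$, so $x$ increases by at most $q$, and $\zeta$ by at most $q+\beta+\beta'$. For large $M$ this is a contradiction. So $h>\alpha$ at some time in $(t_1,t_1+1]$.

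Apply Lemma 4 and take $\tau=t_2+1$. The integral over $[0,t_1]$ is at most $h(0)<\alpha$, and $\tau-t_1\le2+\log(6/\alpha)$. This completes the proof of the lemma.

We now return to the $n$-project process, with vector of proportions $z_n(t)$. We shall use the following standard estimate, in which $\|\cdot\|$ is the $\ell^1$ norm.

**Proposition** (see Darling and Norris (2008), Section 4). *For every $t,\Delta>0$ there are positive constants $C$, $c$ and $\kappa_1$ with the following property. Suppose that $\kappa\le\kappa_1$ and that the index policy is operated with a proportion $\alpha'$ of projects active, where $|\alpha'-\alpha|\le\kappa_1$. Then for every $n$ and every initial configuration,*

$$P\Big(\sup_{u\le t}\|z_n(u)-z(u)\|>\Delta\Big)\le Ce^{-cn},$$

*where $z$ is the solution of* (8) *with $z(0)=z_n(0)$.*

This is the exponential martingale inequality combined with Gronwall's lemma. The constants are uniform because the total jump rate is at most $nM$ and the drift differs from the Lipschitz field (8) by $O(\kappa+|\alpha'-\alpha|)$.

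It is not enough that $\pi$ is unstable, since the process might still spend most of its time near $\pi$. We exclude this by a comparison in the manner of Freidlin and Wentzell (1984). Entering the cycle of Lemma 5(ii) is far more probable than leaving it.

**Lemma 6.** *There are $\bar\tau<\infty$ and $\kappa_0>0$ such that, if $\kappa\le\kappa_0$ and $|\alpha'-\alpha|\le\kappa_0$, then the equilibrium process with a proportion $\alpha'$ of projects active satisfies*

$$\limsup_{n\to\infty}E\min(H/n,\alpha')\le B:=\alpha\{3+\log(6/\alpha)\}/L,\tag{11}$$

$$P\big(W(t)/n\le2/b\mu\ \text{ for some }t\in[0,2\bar\tau]\big)\to1.\tag{12}$$

*Proof.* By Lemma 5(ii), continuity of the flow and compactness of $\Gamma$, there are $\bar\tau$, $\Delta>0$ and times $\tau(z)\in[L,\bar\tau]$, $z\in\Gamma$, with the following property. Any path that stays within $\Delta$ of the solution from $z$ until time $\tau(z)$ ends in $\Gamma$, has $w\le2/b\mu$ at some time, and satisfies

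$$\int_0^{\tau(z)}\min(h,\alpha')\,dt\le BL\le B\tau(z)\qquad\text{for }|\alpha'-\alpha|\le\Delta .$$

Call the motion of the process for a time $\tau(z)$ from $z\in\Gamma$ a *cycle*. Call the cycle *good* if it stays within $\Delta$ of the solution, and *bad* otherwise. By the proposition, a cycle is bad with probability at most $p_n=Ce^{-cn}$. The constants $C$ and $c$ are unaffected by any later reduction of $\kappa_0$.

We claim that there are constants $t^*$ and $c'>0$ such that, for small $\kappa_0$ and large $n$, the process reaches $\Gamma$ from any configuration within time $t^*$ with probability at least $q_n=c'e^{-cn/2}$. Put $p_0=\eta\pi_1/2M$. Choose $\epsilon>0$ so small that $3\epsilon\log(1/p_0)\le c/2$, and so that $h\le\alpha$ and $z_1\ge\pi_1/2$ whenever $\|z-\pi\|\le8\epsilon$. Let

$$V=\{z:\|z-\pi\|<\epsilon\},\qquad V'=\{z:\|z-\pi\|\le8\epsilon,\ \zeta\ge\epsilon\}.$$

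By Lemma 5(i), every solution enters the open set $\Gamma^\circ\cup V$, and every solution from the compact set $V'$ enters $\Gamma^\circ$. By compactness, both happen within a bounded time and with a uniform margin. So for small $\kappa_0$ and large $n$ the proposition shows that the process does the same, in each case with probability at least $\frac12$.

On $V$ we have $|\zeta|\le2\epsilon$. The process therefore moves from $V$ to $V'$ if its next $\lceil3\epsilon n\rceil$ transitions are all of type $1\to2$. Each is of that type with probability at least $p_0$, so this event has probability at least $p_0e^{-cn/2}$. Given the event, the expected time taken is at most $8\epsilon/\eta\pi_1$, and with probability at least $\frac12$ the time is at most twice this. This proves the claim.

Now divide time into consecutive stretches. A stretch that starts in $\Gamma$ is a cycle. Any other is an *attempt*, which ends successfully on reaching $\Gamma$, or unsuccessfully after time $t^*$. At most $1+t/L$ cycles begin before time $t$, and the expected number of these that are bad is at most $p_n(1+t/L)$. Between two successful attempts there must be a bad cycle. So the expected number of attempts begun before $t$ is at most $\{1+p_n(1+t/L)\}/q_n$.

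Bad cycles and attempts thus have bounded lengths and a long-run frequency $O(p_n/q_n)$, which tends to 0. The remaining time is filled by good cycles, and this gives (11). A time window of length $2\bar\tau$ that meets no bad cycle or attempt contains a whole good cycle, and this gives (12).

*Proof of Theorem 2.* Take $b=1/K$ and $\eta=\alpha/2$. Then $L=K/5$ and (7) holds. Choose $M$ large enough for Lemma 6, and large enough that Lemma 3 gives $\rho_n>1-\alpha-2/m$ for all $n=K^2m\le N$ when $\kappa=0$. These finitely many inequalities persist for small $\kappa>0$. For such $\kappa$, (3) and (11) give

$$(1-\alpha)\limsup_{n\to\infty}\rho_n\le\frac\alpha b+\frac B\eta=\frac{1+10(3+\log6+2\log K)}{K}.$$

For $K\ge100$ this makes $\limsup\rho_n<31K^{-1}\log K$. Lemma 1, with $\delta>0$ small, completes the proof of Theorem 2.

*Remark.* The determinant calculation in Lemma 2 of Weber and Weiss (1990) shows that indexability rules out an odd number of positive real eigenvalues at the equilibrium. Their counterexample has a pair of complex eigenvalues with small positive real part, and its oscillation loses very little. Ours has two positive real eigenvalues of very different sizes. This produces a relaxation oscillation, in which the peak demand for effort is far greater than $\alpha$.

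## 5. Suboptimality at every level of effort

So far the loss has come from bursts much larger than $m$, and this requires $\alpha$ to be small. But a burst also interrupts almost every project in the stock. In the six-state project the main reward is earned only after a long uninterrupted stay there, and so the restriction on $\alpha$ disappears.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$ there is a regular project with six states such that, for all $\alpha\in(0,1-\varepsilon]$,*

$$r(\alpha)\ge(1-\varepsilon)\alpha\qquad\text{and}\qquad\limsup_{n\to\infty}R^{(n)}_{\rm ind}(\alpha)/n\le\varepsilon .$$

With regular projects, every policy earns between 0 and $\alpha$ per project. Since $R^{(n)}_{\rm opt}(\alpha)/n\to r(\alpha)$, the theorem shows that for each $\alpha\in(0,1)$ the supremum of the asymptotic loss per project is exactly $\alpha$.

*Proof.* Use the six-state project with $\hat\mu=\mu$ and $b=g^*=1-\varepsilon/2$. States 3 and $3^*$ are adjacent in the priority order. So if the stars are erased, the numbers of projects in the four remaining states evolve exactly as in the four-state model, whatever the value of $\omega$.

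The upper bound is trivial for $\alpha\le\varepsilon$. Choose $\eta$ so small that (7) holds and $B+\eta/b\le\varepsilon/4$ for all $\alpha\in[\varepsilon,1-\varepsilon]$. Then choose $M$ so large that Lemma 6 applies to all these $\alpha$, and $2/b\mu\le\varepsilon/4$. By covering $[\varepsilon,1-\varepsilon]$ with finitely many of the neighbourhoods in that lemma, we obtain values of $\bar\tau$ and $\kappa_0$ that serve for the whole interval. Put $\omega=\varepsilon/8\bar\tau$, and take $\kappa\le\kappa_0$.

Consider the equilibrium process on $[0,2\bar\tau]$. A project that is starred at the end has either been in the stock throughout, or acquired its star during this interval. By (12), the expected proportion of projects of the first kind is at most $\varepsilon/4+o(1)$ as $n\to\infty$. The expected proportion of the second kind is at most $2\omega\bar\tau=\varepsilon/4$. By (11), states 3 and 4 together contribute at most $\varepsilon/4+o(1)$ to the reward per project. Hence

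$$\limsup_{n\to\infty}R^{(n)}_{\rm ind}(\alpha)/n\le3\varepsilon/4 .$$

Now operate a single project so that it is active exactly in states 3, $3^*$ and 4. When $\kappa=0$ the only closed class is $\{2^*,3^*\}$, and state $3^*$ has equilibrium probability $b$. So as $\kappa\to0$ the proportion $A$ of active time tends to $b$, and the reward tends to $bg^*$. For small $\kappa>0$ we therefore have $A\ge1-\varepsilon$ and $r(A)\ge(1-\varepsilon)A$. Since $r$ is concave and $r(0)=0$, it follows that $r(\alpha)\ge(1-\varepsilon)\alpha$ for all $\alpha\le1-\varepsilon$. Taking $\delta\le\varepsilon/4$ small enough for Lemma 1 completes the proof of Theorem 3.

## 6. Conclusions

Indexability gives no guarantee that good performance of the index policy will survive an increase in the number of projects. By Theorem 2, near-optimal performance over any finite range of population sizes is compatible with almost total failure in the limit. By Theorem 1, a proof of global attraction, combined with near-optimal performance at both neighbouring sizes, does not exclude failure at the size in between. In both examples most of the reward can be recovered by dividing the projects into smaller groups and applying the same policy to each.

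These are worst-case results. All the examples have rates of very different orders of magnitude, extremely so in Theorem 1, and we have not tried to optimize the constants. They are therefore consistent with the experience that the index policy does well on randomly generated problems. They do identify a feature to look for in a model: a project that is refused effort moves to a state of higher index, and stays there much longer than its original request would have taken.

Several questions remain. We do not know whether four or five states permit an almost total loss at a fixed level of effort, such as $\alpha=\frac12$. Nor do we know whether the behaviour in Theorem 1 can occur with three states, or which sets of population sizes, other than single points, can be the exceptional ones.
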